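\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Honesty, Contagious Stigma, and the Collapse of Cooperation with Long Lives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-period stigma game of Li and Lukyanov, more honesty lowers cooperation along an unstable equilibrium branch. We ask how strong this effect can be. In their game it never reaches the best or the worst stationary symmetric equilibrium. We then keep their types, payoffs, and trigger for stigma, but give agents $T$ random matches, a permanent stigma, and an arbitrarily small positive chance of being mislabeled at entry. Stigma now spreads among honest agents. With uniform losses, a temptation payoff $1<b<3.92$, long lives, and rare errors, raising the honest share from $2/(T-1)$ to a constant multiple of that share takes cooperation from almost one in every stationary equilibrium to almost zero in every stationary equilibrium. Record clearing can then restore it. For $b\ge2$ and uniform losses we find the exact long-life limit of the best stationary cooperation rate. It depends on the product $\theta$ of the honest share, the lifetime, and the probability that a new stigma is retained. It equals one up to $\theta=2$ and then decreases strictly, with tail $1/(b\theta)$. The collapse itself does not require uniform losses or stationary play.
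\end{abstract}

\section{Introduction}

A blacklist deters misconduct only if people act on it: a supplier withholds delivery from a flagged buyer, or a professional holds back effort from a flagged colleague. If the flagged party behaves well, however, the one who acted on the list looks like the offender and may be listed in turn. The people who follow the list most faithfully are the most exposed. Can adding such people destroy cooperation, and how much can it destroy?

\citet{LL} raise the question of harmful honesty in a game where each agent has two matches. Defecting against a cooperator brings a stigma. Honest agents cooperate exactly with clear partners, and strategic agents differ in what they lose from being exploited. Their Proposition~5.1 finds an equilibrium branch on which cooperation falls with the honest share. As they stress, that branch is unstable. Their Proposition~7.1 finds that clearing records lowers cooperation at stable interior equilibria.

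We construct an example in which the first effect is as large as it can be and the second has the opposite sign. Some change of environment is unavoidable, because in the two-period game cooperation in the best and worst stationary symmetric equilibria is nondecreasing in the honest share. We make three changes. Agents have $T$ matches and keep a stigma for life. Matching is blind to age. A fraction $\eps>0$ of entrants, which can be arbitrarily small, is stigmatized by mistake.

Longer lives let stigma multiply. A stigmatized honest agent still cooperates with clear partners. If such a partner is also honest, he defects against her and is stigmatized for it. Let $\pi$ be the honest share and $\rho$ the probability that a new stigma is cleared. Stigma sustains itself among honest agents once
\[
\theta=\pi(1-\rho)(T-1)
\]
exceeds two. Strategic agents then cannot punish without risking their own records. They could stay clear by cooperating with everyone, but if many did so, a stigmatized defector would earn more than they do. We turn this conflict into a bound on the cooperation rate $R$. For $\theta>2$ and temptation payoff $b>1$, every stationary equilibrium satisfies
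\[
R\le\frac{b}{b-1}\Bigl(\pi+\frac1{\theta-2}\Bigr).
\]

A smaller number of honest agents has the opposite effect. Take uniform losses, long lives, rare errors, no clearing, and $b<e^{1+1/e}\approx3.927$. At $\theta=2$ there are enough honest agents to eliminate the low-cooperation equilibria and too few to spread stigma. Every stationary equilibrium then has $R$ close to one. Multiplying the honest share by a large constant brings every stationary equilibrium close to zero. The comparison needs no selection among stationary equilibria, and no larger fall is possible. For larger $b$ the same fall occurs in the best stationary equilibrium. For $b\ge2$ we compute the whole limiting transition of that equilibrium from a quadratic equation.

Section~\ref{sec:lit} discusses earlier work, and Sections~\ref{sec:model} and~\ref{sec:eq} describe the game and its equilibria. Section~\ref{sec:coop} contains the main results. Section~\ref{sec:two} shows that they have no counterpart in the two-period game. Section~\ref{sec:ext} treats record clearing and nonstationary play. All proofs are in the appendix.

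\section{Related literature}\label{sec:lit}

The closest paper is \citet{LL}. The two types, the payoffs, the event that triggers stigma, the clearing device, and the question of harmful honesty all come from it.

That punishers can lose their own reputations is an old point. The labels of \citet{Sugden} and \citet{Kandori} avoid the problem by excusing defection against a partner in bad standing. Image scoring \citep{NS} does not, and errors then pass from one discriminating agent to another \citep{PB,BS}. We borrow this idea, together with the standard threshold logic of epidemics \citep{KM}. The image-scoring papers study evolutionary competition among a few fixed rules. Here the carriers of stigma are a vanishing minority, and our results concern the equilibrium response of an optimizing majority.

A few commitment types can create cooperation \citep{KMRW} or destroy it. \citet{SW} prove an anti-folk theorem for large anonymous games with bad types. \citet{HM} show that rare committed agents undermine several forms of community enforcement, in one case because defection becomes contagious. They also show that sampling a partner's actions against cooperators supports cooperation in every Prisoner's Dilemma of the class they study. Our record uses the same evidence but compresses it into a permanent bit. One commitment type then produces both effects, depending on its frequency.

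\citet{CFW} study steady states of record systems with turnover. In \citet{BT}, the willingness to punish depends on who else carries a bad record, as it does here. Neither paper is used in our proofs.

\section{Model and terminology}\label{sec:model}

\subsection{Demography, matching, and records}

A unit mass of agents is divided into $T\ge2$ cohorts of equal size. In each period all agents are paired uniformly at random. The oldest cohort then leaves and a new one enters. An agent knows her own age and record, and sees only her partner's record, which is either clear or stigmatized.

A clear agent who plays $D$ while her partner plays $C$ incurs a stigma. It is cleared at once with probability $\rho\in[0,1)$ and is otherwise permanent. Each entrant is stigmatized with probability $\eps\in(0,1)$, independently of her type. We write
\[
s=1-\rho,\qquad N=sT,\qquad \theta=\pi s(T-1).
\]

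\subsection{Types and payoffs}

An entrant is honest with probability $\pi\in(0,1)$. Whatever her own record, an honest agent plays $C$ against a clear partner and $D$ against a stigmatized one. Every other agent is strategic and draws a private loss $\ell$, fixed for life, from an atomless distribution $F$ on $[0,1]$. She maximizes the undiscounted sum of the payoffs
\[
\begin{array}{c|cc}
 &\text{partner }D&\text{partner }C\\\hline
D&0&b\\
C&-\ell&1
\end{array}
\qquad b>1.
\]
In a \emph{stationary equilibrium}, all cohorts use the same strategy, the distribution of types, ages, and records is constant, and the strategy is optimal against that distribution.

A stigmatized strategic agent with $\ell>0$ always defects, since her record cannot change. Play is therefore summarized by the masses in Table~\ref{tab:terms}, which satisfy $p+d+y+z=1$. The \emph{cooperation rate} is the fraction of all actions that are $C$:
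\begin{equation}\label{eq:R}
R=m(p+y)+(1-m)c.
\end{equation}

\begin{table}[t]
\centering
\caption{Population masses}\label{tab:terms}
\begin{tabular}{ll}
\toprule
$p$ & clear agents who would cooperate with a clear partner\\
$d$ & clear agents who would defect against a clear partner\\
$m$ & all clear agents, $m=p+d$\\
$c$ & clear agents who would cooperate with a stigmatized partner\\
$y$ & stigmatized honest agents\\
$z$ & stigmatized strategic agents\\
\bottomrule
\end{tabular}
\end{table}

A \emph{long-life sequence with limit} $\theta\in(0,\infty)$ is a sequence of parameters $(T,\pi,\rho,\eps)$, with $b$ fixed, along which $N\to\infty$, $\eps\to0$, and $\pi s(T-1)\to\theta$. This implies $\pi\to0$. The error rate may vanish at any speed.

\section{Stationary equilibrium}\label{sec:eq}

The records of honest agents do not depend on strategic behavior. To describe them, let
\[
S(x)=\frac1T\sum_{j=0}^{T-1}(1-sx)^j,\qquad
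u_\eta(\tau)=1-e^{-\eta\tau},\qquad
\sigma(\eta)=\int_0^1u_\eta(\tau)\,d\tau .
\]
The function $\sigma$ is bounded and strictly concave, with $\sigma(0)=0$ and $\sigma'(0)=1/2$. Hence $\eta/\sigma(\eta)$ increases strictly from $2$ to infinity. Define $\eta(\theta)=0$ for $\theta\le2$, and let $\eta(\theta)$ be the unique positive root of $\eta=\theta\sigma(\eta)$ for $\theta>2$.

\begin{lemma}\label{lem:y}
In every stationary equilibrium, $y$ is the unique root in $(0,\pi)$ of
\begin{equation}\label{eq:y}
y=\pi\bigl[1-(1-\eps)S(y)\bigr].
\end{equation}
It satisfies $Ny>\theta-2$. Along a long-life sequence with limit $\theta$, $Ny\to\eta(\theta)$.
\end{lemma}

The bound does not involve $\eps$, but it does need $\eps>0$. Without errors, $y=0$ also solves \eqref{eq:y}.

Let $W_k(\ell)$ be a strategic agent's gain from being clear rather than stigmatized when $k$ matches remain. Put
\[
G_k(\ell)=1-b+sW_k(\ell),\qquad g=p+y-bc.
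\]
Thus $G_k$ is the advantage of $C$ over $D$ against a cooperating partner when $k$ further matches will follow.

\begin{proposition}\label{prop:eq}
A stationary equilibrium exists, and every stationary equilibrium has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Apart from finitely many values of $\ell$, a clear strategic agent with $k$ further matches cooperates with a clear partner if and only if $d\ell\le pG_k$, and with a stigmatized partner if and only if $z\ell\le yG_k$. Here $G_0=1-b$ and
\begin{equation}\label{eq:G}
G_{k+1}=G_k+s\bigl[g-\min\{d\ell,pG_k\}-\min\{z\ell,yG_k\}\bigr].
\end{equation}
\item $g\ge0$, and $G_k(\ell)$ is nondecreasing in $k$.
\item $d\le S(p)\le1/(Np)$ and $m-c\le S(y)\le1/(Ny)$.
\end{enumerate}
\end{proposition}

\section{Cooperation and comparative statics}\label{sec:coop}

Part (iii) limits the mass of agents who punish and remain clear. Part (ii) limits the mass who remain clear by declining to punish. Together they bound cooperation.

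\begin{proposition}\label{prop:collapse}
Let $\theta>2$. For every $b>1$, $F$, and $\eps>0$, every stationary equilibrium satisfies
\[
R\le\frac{b}{b-1}\,B,\qquad\text{where } B=\pi+\frac1{\theta-2}.
\]
\end{proposition}

With uniform losses we can be exact. Set $R^*(\theta)=1$ for $\theta\le2$. For $\theta>2$ and $b\ge2$, put $\eta=\eta(\theta)$, $\sigma=\sigma(\eta)$, and $r=\sigma^{-2}\int_0^1u_\eta^2$. Let $c^*\in(0,1/2)$ solve
\begin{equation}\label{eq:quad}
(\sigma+c)(1-rc)+bc=1,
\end{equation}
and define
\[
z^*=\sigma(1-rc^*),\qquad R^*(\theta)=(1-z^*)^2+c^*z^*.
\]

\begin{lemma}\label{lem:curve}
Let $b\ge2$. For $\theta>2$, equation \eqref{eq:quad} has exactly one root in $(0,1/2)$. The function $R^*$ is continuous and strictly decreasing on $[2,\infty)$, and $\theta R^*(\theta)\to1/b$ as $\theta\to\infty$.
\end{lemma}

\begin{proposition}\label{prop:limit}
Let losses be uniform and fix a long-life sequence with limit $\theta$. Suppose that $\theta\le2$ or $b\ge2$.
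\begin{enumerate}[label=(\roman*)]
\item Along any sequence of stationary equilibria, the only possible limit points of $R$ are $0$ and $R^*(\theta)$.
\item Along some sequence of stationary equilibria, $R\to R^*(\theta)$.
\item If $\ln b+1-1/e<\theta\le2$, then $R\to1$ along every sequence of stationary equilibria.
\end{enumerate}
\end{proposition}

The best stationary cooperation rate therefore converges to $R^*(\theta)$. For $b\ge2$, this shows that the threshold $\theta=2$ is exact and that the order $1/\theta$ in Proposition~\ref{prop:collapse} cannot be improved. The decline is quick. At $b=2$, the values of $R^*$ at $\theta=2,3,4,10$ are approximately $1$, $0.55$, $0.33$, and $0.07$.

Part (iii) rests on a multiplier. Honest partners make a clear record valuable to strategic agents with very small losses. Their cooperation raises its value further and draws in others. When $\theta>\ln b+1-1/e$ and stigma is not spreading, this process cannot stop at a low level. The interval in (iii) is nonempty exactly when $b<\bar b=e^{1+1/e}$. This range includes both values, $1.5$ and $3$, that \citet{LL} use as illustrations.

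\begin{proposition}\label{prop:main}
Let losses be uniform, $1<b<\bar b$, and $\delta\in(0,1)$. There are an integer $K>2$ and $\eps_0>0$ such that the following hold whenever $T>K^2$, $0<\eps<\eps_0$, and $\rho=0$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi=2/(T-1)$, every stationary equilibrium has $R>1-\delta$.
\item If $K/(T-1)\le\pi\le1/K$, every stationary equilibrium has $R<\delta$.
\end{enumerate}
For $b\ge\bar b$, the same holds with ``some'' in place of ``every'' in (i).
\end{proposition}

Since $K$ does not depend on $T$, the collapse is brought about by making a fraction of order $1/T$ of the population honest.

\section{The two-period benchmark}\label{sec:two}

In the game of \citet{LL}, entrants are clear, young agents meet only old ones, and strategic old agents defect. Let $v$ be the fraction of strategic young agents who defect against a clear partner, and let $w=(1-\pi)v$. The clear old agents consist of a mass $\pi$ who are honest and a mass $1-\pi-s\pi w$ who are strategic. A clear record is worth $b(1-w)$ in old age. With losses drawn from $F$, the stationary symmetric equilibria are thus the solutions of
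\begin{equation}\label{eq:two}
v=1-F(X),\qquad X=\frac{\pi[1-b+sb(1-w)]}{1-\pi-s\pi w}.
\end{equation}
The young cooperate at rate $R_2=(1-s\pi w)(1-w)$.

\begin{proposition}\label{prop:two}
For every $b>1$ and every atomless $F$ on $[0,1]$, the highest and lowest equilibrium values of $R_2$ are nondecreasing in $\pi$. An increase in $\rho$ multiplies each of them by at most $4/3$.
\end{proposition}

No choice of $F$ therefore carries the negative comparative static of \citet{LL} over to the best or worst equilibrium of their game.

\section{Record clearing and nonstationary play}\label{sec:ext}

\subsection{Record clearing}

With long lives, clearing slows the spread of stigma as well as weakening the threat against defectors. The first effect can dominate completely.

\begin{proposition}\label{prop:clear}
Under the hypotheses of Proposition~\ref{prop:main}, with $1<b<\bar b$, let $K/(T-1)\le\pi\le1/K$. Every stationary equilibrium has $R<\delta$ at $\rho=0$, and every stationary equilibrium has $R>1-\delta$ at
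\[
\rho=1-\frac{2}{\pi(T-1)}.
\]
\end{proposition}

The gain from forgiveness, limited to a factor $4/3$ in Proposition~\ref{prop:two}, is now unbounded.

\subsection{Nonstationary play}

Start the economy at date zero with any distribution of records. An \emph{equilibrium path} consists of strategies, which may depend on the date, and the deterministic sequence of masses they generate, such that every strategic agent optimizes against that sequence. Let $R_t$ be the cooperation rate at date $t$.

\begin{proposition}\label{prop:path}
Let $\theta>2$. For every $b>1$, $F$, and $\eps>0$, every equilibrium path satisfies
\[
\limsup_{H\to\infty}\frac1H\sum_{t<H}R_t\le B+\sqrt{\frac{3bB}{b-1}}.
\]
\end{proposition}

When $\pi$ is small and $\theta$ is large, neither cycles nor a favorable initial state can preserve cooperation in the long run.

\section{Conclusion}

In the two-period game, more honesty never lowers cooperation in the best or worst stationary symmetric equilibrium. With long lives, rare errors, uniform losses, and moderate temptation, it can move every stationary equilibrium from almost full cooperation to almost none, and record clearing can move them back.

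The example depends on a record that ignores the standing of the victim. If defection against a stigmatized partner were excused, honest agents would not pass stigma to one another. Where the record keeper cannot make that distinction, the rate of clearing matters for a new reason: it determines whether stigma sustains itself among those who follow the rule. We have not determined the limiting curve for $1<b<2$ and $\theta>2$, or the exact range of $\theta$ in which low-cooperation equilibria exist.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:y}}

\begin{proof}
A clear honest agent defects only against a stigmatized partner, who cooperates exactly when honest. She therefore loses her record with probability $sy$ in each match. Averaging over ages gives \eqref{eq:y}. Its right side is concave in $y$, positive at zero, and less than $\pi$, so there is exactly one root.

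We prove the bound for every $y\in(0,\pi]$ with $y\ge\pi[1-S(y)]$. The average of the first $j$ terms of a decreasing sequence is at least the average of its first $T$ terms. Hence, with $x=sy(T-1)/2$,
\[
1-S(y)=\frac{sy}{T}\sum_{j=0}^{T-1}\sum_{i<j}(1-sy)^i\ge xS(y).
\]
It follows that $y\ge\pi x/(1+x)$. Multiplying by $s(T-1)/2$ and dividing by $x$ gives $1+x\ge\theta/2$. Thus $Ny>2x\ge\theta-2$.

Along a long-life sequence, $Ny\le N\pi$ is bounded. By \eqref{eq:y}, each of its limit points solves $\eta=\theta\sigma(\eta)$. For $\theta>2$, the bound just proved excludes the root zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

\begin{proof}
In any stationary equilibrium, $p\ge\pi-y>0$ and $z\ge z_0:=\eps(1-\pi)$. A clear agent thus keeps her record in each match with probability at least $z_0$. Strategic agents with $\ell>0$ defect in their last match, so
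\[
d\ge d_0:=(1-\pi)(1-\eps)z_0^{T-1}/T>0.
\]

(i) Relative to $D$, playing $C$ gains $G_k$ against a cooperator and loses $\ell$ against a defector. For a clear agent, these two kinds of partner have masses $p$ and $d$ among the clear, and $y$ and $z$ among the stigmatized. This gives the decision rules. A stigmatized strategic agent earns $bc$ per match, so
\[
W_{k+1}=W_k-bc+p+y-(d+z)\ell+(d\ell-pG_k)_++(z\ell-yG_k)_+ .
\]
This is \eqref{eq:G}. Since $s(p+y)\le1$, the right side of \eqref{eq:G} is nondecreasing in $G_k$. It is also nonincreasing in $\ell$, so by induction $G_k(\ell)$ is nonincreasing in $\ell$. As $d,z>0$, each decision has at most one indifferent type.

(ii) If $g<0$, the update \eqref{eq:G} maps zero, and hence every negative number, to a negative number. Then every $G_k$ is negative, so $c=0$ and $g=p+y>0$, a contradiction. Thus $g\ge0$, and $G_1-G_0=s[g+(p+y)(b-1)]>0$. Monotonicity of the update gives $G_{k+1}\ge G_k$ for all $k$.

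(iii) Count the matches that an agent begins clear and intending to defect against a clear partner. Each ends her clear record with probability at least $sp$. Their expected number is therefore at most $\sum_{j<T}(1-sp)^j$. Cohorts have mass $1/T$, so $d\le S(p)\le1/(Np)$. The same count for stigmatized partners gives the second bound.

\emph{Existence.} We include a floor on $p$ for later use. Fix $y$ by \eqref{eq:y}, fix $f\in[0,1-y-z_0]$, and take
\[
(p,d,z,c)\in[0,1-y-z_0]\times[d_0,1]\times[z_0,1]\times[0,1].
\]
Define behavior by (i). Let a clear agent's probability of losing her record in a match be the sum of $sp$, if she would defect against a clear partner, and $sy$, if she would defect against a stigmatized one. Let $(p',d',z',c')$ be the resulting masses. They satisfy $p'+d'+y+z'=1$, $d'\ge d_0$, and $z'\ge z_0$. Hence
\[
(p,d,z,c)\longmapsto(\max\{p',f\},d',z',c')
\]
maps the box into itself. It is continuous by dominated convergence, because each $G_k$ is continuous in these arguments and indifferent types have measure zero. Brouwer's theorem gives a fixed point, which we call a \emph{floored equilibrium}. It is a stationary equilibrium whenever $p'\ge f$, in particular when $f=0$.

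The arguments for (ii) and for $d\le S(p)$ apply unchanged to floored equilibria.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collapse}}

\begin{proof}
Lemma~\ref{lem:y} and Proposition~\ref{prop:eq}(iii) give $m\le c+1/(\theta-2)$. Since $g\ge0$,
\[
bc\le p+y\le m+\pi\le c+B.
\]
Thus $c\le B/(b-1)$ and $p+y\le bB/(b-1)$. By \eqref{eq:R}, $R\le\max\{p+y,c\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}}

\begin{proof}
We first show that $r$ is nonincreasing in $\eta$. For $\eta_2>\eta_1>0$, the function $u_{\eta_2}=1-(1-u_{\eta_1})^{\eta_2/\eta_1}$ is a concave transform of $u_{\eta_1}$ that vanishes at zero. So $u_{\eta_2}/u_{\eta_1}$ decreases in $\tau$. The functions $v_i=u_{\eta_i}/\sigma(\eta_i)$ both integrate to one, and $v_2-v_1$ therefore changes sign once, from positive to negative, at some $\tau_0$. Since $v_1+v_2$ is increasing,
\[
\int_0^1(v_2^2-v_1^2)=\int_0^1(v_2-v_1)\bigl[v_1+v_2-(v_1+v_2)(\tau_0)\bigr]\le0 .
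\]
As $\eta\to0$, $u_\eta/\sigma\to2\tau$ and $r\to4/3$. As $\eta\to\infty$, $r\to1$. Also $r\sigma\le1$, because $u_\eta\le1$.

Let $\Psi=(\sigma+c)(1-rc)+bc-1$. It is negative at $c=0$ and positive at $c=1/2$. On $[0,1/2]$,
\[
\Psi_c=1+b-2rc-r\sigma\ge\tfrac23,\qquad\Psi_\sigma>0,\qquad\Psi_r\le0.
\]
Thus $c^*$ is unique, continuous, and strictly decreasing in $\theta$, while $z^*$ is strictly increasing. Equation \eqref{eq:quad} gives $1-z^*=c^*(1+b-rc^*)>c^*$. Where $0<c<1-z$ and $z>0$, the function $(1-z)^2+cz$ increases in $c$ and decreases in $z$. Lowering $c$ first and then raising $z$ shows that $R^*$ is strictly decreasing. As $\theta\downarrow2$, $z^*\le\sigma\to0$, so $R^*\to1$.

Finally, \eqref{eq:quad} can be written $c^*(1+b-r\sigma-rc^*)=1-\sigma$. As $\theta\to\infty$, $1-\sigma\sim1/\eta\sim1/\theta$. Hence $c^*\sim1/(b\theta)$ and $1-z^*=O(1/\theta)$, which gives $R^*\sim1/(b\theta)$.
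\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
Write $a=p+y$, $P=Np$, and $Y=Ny$, so that $Y\to\eta=\eta(\theta)$. Inequalities are asserted for all sufficiently late terms of the sequence, and positive constants depend only on $b$ and $\theta$. Steps 1--3 apply to the floored equilibria of Appendix~\ref{app:eq}, which include all stationary equilibria.

\medskip\noindent\emph{Step 1: $g\ge\gamma_0a$ for a constant $\gamma_0>0$.}
The update \eqref{eq:G} is monotone and maps any $G\ge0$ to at most $G+sg$. Hence $G_k\le skg\le Ng$. A type who ever cooperates with a stigmatized partner therefore has $z\ell\le Yg$. Since losses are uniform,
\begin{equation}\label{eq:c}
c\le Yg/z .
\end{equation}

We next bound $z$ from below. Let $\lambda=(b-1)/(2b)$ and $k_*=\lfloor\lambda T\rfloor$. Let $\alpha$ be the fraction of loss types who would cooperate with both kinds of partner at $k=k_*$. They also do so at every $k>k_*$, and so
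\[
(1-\pi)(1-\eps)(1-\lambda)\alpha\le c\le a/b\le1/b.
\]
Thus $\limsup\alpha\le2/(b+1)<1$.

Every other type defects against at least one kind of partner at each $k\le k_*$. In each such match she loses a clear record with probability at least $s\min\{p,y\}$. By \eqref{eq:y},
\[
p\ge\pi-y=\pi(1-\eps)S(y)\ge y(1-\eps)(1-sy)^T,
\]
so $\min\{p,y\}\ge\beta y$ with $\beta=e^{-\eta}/2$. Let $j=\lfloor k_*/2\rfloor$. Each of her last $j$ matches is preceded by at least $j$ such matches, which gives
\[
z\ge(1-\pi)(1-\alpha)\frac jT\Bigl(1-e^{-\beta Yj/T}\Bigr).
\]
Since $Y$ is bounded and $j/T\to\lambda/2$, we have $z\ge Y/K_1$ for a constant $K_1$. By \eqref{eq:c}, $a=g+bc\le(1+bK_1)g$.

\medskip\noindent\emph{Step 2: a lower bound on $p$.}
Let $\gamma=g/a\in[\gamma_0,1]$. Equation \eqref{eq:G} implies $G_{k+1}\ge(1-sa)G_k+sg$. For every type, therefore,
\[
G_k\ge L_k:=\gamma-(\gamma+b-1)(1-sa)^k .
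\]
A type with $\ell<pL_k/d$ cooperates with clear partners when $k$ further matches remain, and at all earlier ages. She reaches that match clear with probability at least $(1-\eps)(1-sy)^T$. Adding the clear honest agents gives
\begin{equation}\label{eq:p}
p\ge p'\ge\pi-y+\frac{(1-\pi)(1-\eps)(1-sy)^T}{T}\sum_{k=0}^{T-1}\min\Bigl\{1,\frac pd(L_k)_+\Bigr\}.
\end{equation}

\medskip\noindent\emph{Step 3: consequences of $P\to\infty$.}
In this case $d\le1/P\to0$. For $k\ge T/\sqrt P$ we have $L_k\ge\gamma_0-be^{-\sqrt P}\ge\gamma_0/2$. By \eqref{eq:p}, there is a constant $K_2>0$ with
\[
p\ge p'\ge K_2\min\{1,\gamma_0p/(2d)\}.
\]
If the second term were the minimum, dividing by $p$ would contradict $d\to0$. Hence $p'\ge K_2$ and $\gamma_0p/2\ge d$. In particular $g\ge\gamma_0K_2$, and almost every type cooperates with clear partners whenever $k\ge T/\sqrt P$.

Now choose the floor $f=N^{-1/2}$, which forces $P\to\infty$. We have just shown that $p'\ge K_2>f$ eventually. These floored equilibria are therefore stationary equilibria with $P\to\infty$.

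\medskip\noindent\emph{Step 4: stationary equilibria with $P\to\infty$ have $R\to R^*(\theta)$.}
Suppose first that $\theta\le2$. By Step 3, outside her last $o(T)$ matches an agent is clear with probability at least $(1-\eps)(1-sy)^T\to1$, and she cooperates with clear partners. Thus $R\ge p^2\to1$.

Now let $\theta>2$ and $b\ge2$. Pass to a subsequence along which $p,z,c,g$ converge, and use the same letters for their limits. Steps 1 and 3 give $z>0$, $g>0$, and $p=1-z$.

Divide \eqref{eq:G} by $N$. The term $\min\{d\ell,pG_k\}$ is bounded by $b$ in absolute value, and lies in $[0,d]$ for $k\ge T/\sqrt P$. Its total contribution to $G_k/N$ thus tends to zero, as does $G_0/N$. What remains is an Euler scheme with step $1/T$ and convergent coefficients for the Lipschitz equation
\[
\omega'(\tau)=g-\min\{z\ell,\eta\,\omega(\tau)\},\qquad\omega(0)=0 .
\]
By the discrete Gronwall inequality, $G_{\lfloor\tau T\rfloor}/N\to\omega(\tau)$ uniformly on $[0,1]$.

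Write $u=u_\eta$ and $\kappa=g/z$. We have $\eta\omega=gu$ until this quantity reaches $z\ell$. If it does, then $z\ell<g$, so $\omega$ keeps increasing strictly. In the limit, type $\ell$ therefore defects against stigmatized partners exactly during the final fraction $t(\ell)$ of her life, where $t(\ell)$ is the length of $\{\tau\in[0,1]:\kappa u(\tau)<\ell\}$. Before that phase she stays clear. During it she loses her record at rate $\eta$, so the expected fraction of her life spent stigmatized is $\int_0^{t(\ell)}u$. Integrating over $\ell$, with dominated convergence, gives
\[
c=\int_0^1\min\{1,\kappa u\},\qquad z=\int_0^1u\,(1-\kappa u)_+ .
\]
The definition of $g$ gives $\kappa z=1-z-bc$, and so $c<1/b\le1/2$.

If $\kappa u(1)\ge1$, concavity would give $\kappa u(\tau)\ge\tau$ and $c\ge1/2$. Hence $\kappa u<1$ throughout, so $c=\kappa\sigma$ and $z=\sigma(1-rc)$. The equation $\kappa z=1-z-bc$ becomes \eqref{eq:quad}. By Lemma~\ref{lem:curve}, $(c,z)=(c^*,z^*)$ for every convergent subsequence, and \eqref{eq:R} gives $R\to R^*(\theta)$. Together with Step 3, this proves (ii).

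\medskip\noindent\emph{Step 5: stationary equilibria with $P$ bounded.}
In this case $a\to0$ and $c\le a/b$, so $R\to0$. Every sequence has a subsequence on which $P$ is bounded or tends to infinity, which proves (i).

For (iii), suppose that $\ln b<\theta\le2$ and that $P\to A<\infty$ along a subsequence. Here $Y\to0$, and $p\ge\pi-y$ gives $A\ge\theta$. Since $d\le S(p)\to(1-e^{-A})/A<1$, the mass $z=1-a-d$ is bounded away from zero. By \eqref{eq:c}, $c/a\le Y/z\to0$. Hence $\gamma\to1$ and $L_{\lfloor\tau T\rfloor}\to1-be^{-A\tau}$.

Multiply \eqref{eq:p} by $N$ and use $1/d\ge P$. In the limit, with $x=A-\ln b>0$,
\[
A\ge\theta+A^2\int_0^1(1-be^{-A\tau})_+\,d\tau=\theta+A(x-1+e^{-x}).
\]
Since $2-x-e^{-x}\le1$, it follows that
\[
\theta\le(\ln b+x)(2-x-e^{-x})\le\ln b+x(2-x-e^{-x}).
\]
The last term has derivative $(1-x)(2-e^{-x})$, so its maximum is $1-1/e$, attained at $x=1$. Under the hypothesis of (iii) we must therefore have $P\to\infty$, and Step 4 applies.
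\end{proof}

\subsection{Proof of Propositions~\ref{prop:main} and~\ref{prop:clear}}

\begin{proof}
Let $b<\bar b$. There are $N_0$ and $\eps_0>0$ such that every stationary equilibrium has $R>1-\delta$ whenever $\theta=2$, $N\ge N_0$, and $\eps<\eps_0$. Otherwise a sequence of counterexamples would contradict Proposition~\ref{prop:limit}(iii). For $b\ge\bar b$, Proposition~\ref{prop:limit}(ii) gives the same statement for some equilibrium.

Choose an integer $K>\max\{2,N_0\}$ with
\[
\frac b{b-1}\Bigl(\frac1K+\frac1{K-2}\Bigr)<\delta .
\]
In Proposition~\ref{prop:main}(i), $\theta=2$ and $N=T>N_0$. In part (ii), $\theta\ge K$ and $\pi\le1/K$, so Proposition~\ref{prop:collapse} applies. At the clearing rate of Proposition~\ref{prop:clear}, we have $s\le2/K<1$, $\theta=2$, and $N>2/\pi\ge2K>N_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
On $w\in[0,1-\pi]$, the derivative $\partial X/\partial w$ has the sign of $\pi(1-b+sb)-b(1-\pi)$. If this is positive, then $X\ge\pi(1-b+sb)/(1-\pi)>b>1$, so $F(X)=1$ throughout. In either case $F(X)$ is nonincreasing in $w$. For fixed $w$, it is nondecreasing in $\pi$ and $s$, because $X$ is whenever $X>0$.

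The map $v\mapsto1-F(X)$ in \eqref{eq:two} is therefore nondecreasing in $v$ and nonincreasing in $\pi$ and $s$. Lowering a nondecreasing self-map of $[0,1]$ weakly lowers its least and greatest fixed points \citep{MR}. So both extreme values of $v$ are nonincreasing in $\pi$ and $s$.

Write $R_2=\mu q$, where $\mu=1-s\pi(1-\pi)v$ and $q=1-(1-\pi)v$. This product decreases in $v$. Its partial derivative in $\pi$ is $v[\mu-s(1-2\pi)q]\ge0$, since $\mu\ge q$. This proves the first claim. Raising $\rho$ weakly lowers $q$ at each extreme equilibrium, and $3/4\le\mu\le1$ always. This proves the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}}

\begin{proof}
For $t\ge T$,
\[
y_t=\pi\Bigl[1-\frac{1-\eps}{T}\sum_{j=0}^{T-1}\prod_{i=1}^j(1-sy_{t-i})\Bigr].
\]
Hence $\underline y=\liminf y_t$ is positive and satisfies $\underline y\ge\pi[1-S(\underline y)]$. The proof of Lemma~\ref{lem:y} gives $N\underline y>\theta-2$. With $\nu=1/(\theta-2)$, we thus have $sy_t\ge1/(\nu T)$ from some date on.

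Choose horizons that attain the limit superior and along which all the time averages below converge. Denote their limits by $\langle\cdot\rangle$. Lives are finite, so these averages can be computed cohort by cohort. The count in Proposition~\ref{prop:eq}(iii) gives $\langle m-c\rangle\le\nu$. A mass of at least $sp_td_t$ loses its record at date $t$, and each agent does so at most once. Therefore $\langle pd\rangle\le1/N\le\nu$.

Measure each strategic agent's date-$t$ payoff net of $bc_t$. The expected net payoff of a stigmatized agent is zero. By always defecting, an agent stays clear for at most $\nu T$ matches in expectation and earns at least $-b$ net in each. Her equilibrium lifetime net payoff is thus at least $-b\nu T$. So the total net payoff of strategic agents has time average at least $-b\nu$.

The mass of clear strategic agents lies between $c_t$ and $m_t$. Their total net payoff at date $t$ is therefore at most
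\[
m_t^2+(b-1)p_td_t+b\pi-bc_t^2 .
\]
Using $m_t^2\le c_t^2+2(m_t-c_t)$ and averaging, we obtain
\[
(b-1)\langle c^2\rangle\le(2b+1)\nu+b\pi\le3bB .
\]
Finally $R_t\le m_t+\pi$ by \eqref{eq:R}, so $\langle R\rangle\le B+\langle c\rangle\le B+\langle c^2\rangle^{1/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhaskar and Thomas(2019)]{BT}
Bhaskar V, Thomas C (2019) Community enforcement of trust with bounded memory. \emph{Review of Economic Studies} 86(3):1010--1032.

\bibitem[Brandt and Sigmund(2006)]{BS}
Brandt H, Sigmund K (2006) The good, the bad and the discriminator: Errors in direct and indirect reciprocity. \emph{Journal of Theoretical Biology} 239(2):183--194.

\bibitem[Clark et~al.(2021)]{CFW}
Clark D, Fudenberg D, Wolitzky A (2021) Record-keeping and cooperation in large societies. \emph{Review of Economic Studies} 88(5):2179--2209.

\bibitem[Heller and Mohlin(2018)]{HM}
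Heller Y, Mohlin E (2018) Observations on cooperation. \emph{Review of Economic Studies} 85(4):2253--2282.

\bibitem[Kandori(1992)]{Kandori}
Kandori M (1992) Social norms and community enforcement. \emph{Review of Economic Studies} 59(1):63--80.

\bibitem[Kermack and McKendrick(1927)]{KM}
Kermack WO, McKendrick AG (1927) A contribution to the mathematical theory of epidemics. \emph{Proceedings of the Royal Society A} 115:700--721.

\bibitem[Kreps et~al.(1982)]{KMRW}
Kreps DM, Milgrom P, Roberts J, Wilson R (1982) Rational cooperation in the finitely repeated prisoners' dilemma. \emph{Journal of Economic Theory} 27(2):245--252.

\bibitem[Li and Lukyanov(2025)]{LL}
Li D, Lukyanov G (2025) Honesty, stigma, and cooperation in an overlapping-generations game. arXiv:2509.04748.

\bibitem[Milgrom and Roberts(1994)]{MR}
Milgrom P, Roberts J (1994) Comparing equilibria. \emph{American Economic Review} 84(3):441--459.

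\bibitem[Nowak and Sigmund(1998)]{NS}
Nowak MA, Sigmund K (1998) Evolution of indirect reciprocity by image scoring. \emph{Nature} 393:573--577.

\bibitem[Panchanathan and Boyd(2003)]{PB}
Panchanathan K, Boyd R (2003) A tale of two defectors: The importance of standing for evolution of indirect reciprocity. \emph{Journal of Theoretical Biology} 224(1):115--126.

\bibitem[Sugaya and Wolitzky(2020)]{SW}
Sugaya T, Wolitzky A (2020) A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information. \emph{American Economic Review} 110(12):3817--3835.

\bibitem[Sugden(1986)]{Sugden}
Sugden R (1986) \emph{The Economics of Rights, Co-operation and Welfare}. Blackwell, Oxford.

\end{thebibliography}

\end{document}
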